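# Regression estimates for randomly right censored data: sharp design conditions for every Sobolev smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded lifetime $Y$ with covariate $X\in\mathbb R^d$ is observed under independent right censoring. For regression functions with $p$ square integrable derivatives, Dippon and Winter (2006) obtained the rate $n^{-2p/(2p+d)}$ up to a logarithmic factor. They assumed $2p>d$, a bounded design and a tail condition on the censoring.

We construct one data-driven estimate that attains this rate in expectation, without the logarithm and the tail condition, and we determine which designs permit it. For $2p<d$ the rate is attainable if and only if the non-atomic part of the design has a density in $\mathcal L_{d/(2p)}$ and the $i$-th largest atom has mass $O(i^{-(2p+d)/d})$. For $2p=d$ the sharp integrability condition on the unit cube is $\mathcal L\log\mathcal L$. We also treat unbounded designs and derivatives in $\mathcal L_q$, and we find the exact slower rates for less integrable densities.

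*Key words and phrases:* censored data, regression estimate, minimax rate, Sobolev space, design distribution, adaptation.

## 1 Introduction

### 1.1 Regression estimates for right censored data

Let $(X,Y,C),(X_1,Y_1,C_1),\dots,(X_n,Y_n,C_n)$ be i.i.d. in $\mathbb R^d\times\mathbb R_+\times\mathbb R_+$. We observe only
$$X_i,\qquad Z_i=\min\{Y_i,C_i\},\qquad \delta_i=I_{[Y_i<C_i]},$$
and we estimate $m(x)=\mathbf E[Y\mid X=x]$. The loss of an estimate $m_n$ is
$$\|m_n-m\|_\mu^2=\int|m_n-m|^2\,d\mu ,$$
where the *design* $\mu$ is the unknown distribution of $X$. Put $F(t)=\mathbf P[Y>t]$ and $G(t)=\mathbf P[C>t]$. For smoothness $p$, the benchmark is the rate $n^{-2p/(2p+d)}$ of Stone (1982).

### 1.2 Earlier results

Dippon and Winter (2006, Theorems 3.2 and 3.3) apply smoothing splines to transformed data. Writing $J_p^2(m)=\|\nabla^pm\|_2^2$, they prove that the loss is, in probability, of order
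$$\big((\ln n)^2/n\big)^{\frac{2p}{2p+d}}\,J_p^2(m)^{\frac d{2p+d}}.\tag{1.1}$$
They assume that $2p>d$, $X\in[0,1]^d$, $0\le Y\le L$ and $G(L)>0$, that $C$ is independent of $(X,Y)$, that $G$ is continuous, and that
$$-\int_0^{\tau_F}F(t)^{-p/(p+d)}\,dG(t)<\infty,\qquad \tau_F=\sup\{t:F(t)>0\}.\tag{1.2}$$
Brunel and Comte (2006) obtain adaptive rates for censored regression over Besov classes by model selection. Ausset, Clémençon and Portier (2022) and Sandqvist (2024) allow censoring that depends on the covariates, which we do not consider.

For uncensored data on a cube with $2p>d$, rates without logarithms follow from the entropy bounds of Birman and Solomyak (1967); see van de Geer (2000). For $2p\le d$, Stone's rate was obtained by Green, Balakrishnan and Tibshirani (2021) and by Zhang, Li, Lu and Lin (2023). The Sobolev results of both papers assume a design density bounded above and away from zero.

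The tree estimates of Binev et al. (2005) allow any design. They lose a logarithm and measure smoothness in classes that depend on $\mu$. Kohler, Krzyżak and Walk (2009) treat kernel estimates for unbounded designs under a moment condition.

### 1.3 Regularity assumptions

We assume throughout:

**(A1)** $0\le Y\le L$ a.s. for a known $L>0$, and $B:=\int_0^L dt/G(t)<\infty$.

**(A2)** $C$ is independent of $(X,Y)$.

Note that $B\ge L$, and that $G(L)>0$ implies $B<\infty$.

The design is concentrated on $\Omega$, which is either $[0,1]^d$ or $\mathbb R^d$. For $p\in\mathbb N$, $1<q\le\infty$ and $R>0$, let $\mathcal F(p,q,R)$ be the class of measurable $m:\Omega\to[0,L]$ whose weak derivatives satisfy $\|\nabla^pm\|_q\le R$. Norms $\|\cdot\|_q$ refer to Lebesgue measure. If $pq>d$, we require $m$ to be continuous. Our lower bounds use only infinitely differentiable functions, so they do not depend on the choice of versions.

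### 1.4 Discussion of the main results

For $q=2$ and $\Omega=[0,1]^d$, a single estimate attains Stone's rate under the following conditions.

| Smoothness | Condition on the design | Sharpness |
|---|---|---|
| $2p>d$ | none | the rate is optimal |
| $2p=d$ | a density $\rho$ with $\int\rho\ln(e+\rho)<\infty$ | the logarithm cannot be replaced by a function of smaller order |
| $2p<d$ | non-atomic part with density in $\mathcal L_{d/(2p)}$, atoms of mass $O(i^{-(2p+d)/d})$ | necessary and sufficient for each design |

The first row improves (1.1) and needs neither (1.2) nor continuity of $G$. The other two rows are the main contribution. To our knowledge they are new even without censoring. A smoothing spline with penalty $J_p^2$ is not well defined for $2p\le d$, so we use a penalized choice among piecewise polynomial fits instead.

The spaces $\mathcal L_{d/(2p)}$ and $\mathcal L\log\mathcal L$ are familiar from eigenvalue and approximation bounds for a *known* weight (Rozenblum 1972, Cwikel 1977, Solomyak 1994). Here the weight is unknown and has no smoothness. The cubes that matter may lie deep in the dyadic tree, and a direct search for them costs a factor $\ln n$. We avoid this factor by letting the observed design points set the penalty of each cube.

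### 1.5 Outline

Section 2 defines the estimate and Section 3 states the main results. Section 4 gives a general oracle inequality, which is proved in Section 5. The main results are proved in Section 6, with auxiliary lemmata in Appendices A and B.

## 2 Definition of the estimate

Let $n\ge4$, $n_1=\lfloor n/4\rfloor$ and $J=\lceil(\ln n)^2\rceil$. Take four disjoint parts $I_1,\dots,I_4$ of the sample, each of size $n_1$.

### 2.1 Spaces of piecewise polynomials

The dyadic intervals of level $j\in\mathbb Z$ are $[0,2^{-j}]$, the intervals $(i2^{-j},(i+1)2^{-j}]$ with $i\ge1$, and the intervals $[i2^{-j},(i+1)2^{-j})$ with $i\le-1$. A dyadic cube $Q$ is a product of $d$ such intervals of one level. We write $\ell_Q$ for its side, $|Q|$ for its volume and $Q^+$ for its parent.

A *corner cube* is a dyadic cube of side at least 1 with a vertex at the origin. All other dyadic cubes are *ordinary*. Let $\mathcal S$ be the set of corner cubes of side at most $2^J$. It contains $[0,1]^d$.

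Let $\Lambda$ be a finite set of ordinary cubes. Call a dyadic cube *branching* if at least two of its children contain members of $\Lambda\cup\mathcal S$. There are at most $\#(\Lambda\cup\mathcal S)$ branching cubes. Form the family consisting of $\Lambda$, $\mathcal S$, the branching cubes, their children, and the $2^d$ orthants. Removing from each member all smaller members gives a partition of $\mathbb R^d$. Each cell is a cube or an orthant with at most one subcube removed. Such cells were used by Cohen, DeVore, Petrushev and Xu (1999).

Given a finite set $T\subset\mathbb R^d$, make each of its points a separate cell. Let $V(k,\Lambda,T)$ be the space of functions that are polynomials of degree at most $k$ on each cell. Then
$$\dim V(k,\Lambda,T)\le c_{d,k}\,(\#\Lambda+\#T+J).\tag{2.1}$$

### 2.2 Least squares estimates for randomly right censored data

We add 2 to the risk sets of the Kaplan–Meier estimate:
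$$G_n(t)=\prod_{0\le s\le t}\left(1-\frac{\#\{i\in I_1:Z_i=s,\ \delta_i=0\}}{\#\{i\in I_1:Z_i\ge s\}+2}\right).$$
Using the transformation of Leurgans (1987), put
$$\hat Y_i=\int_0^{Z_i}\frac{dt}{G_n(t)}\quad(i\in I_3\cup I_4),\qquad \hat B=\int_0^L\frac{dt}{G_n(t)} .$$
For a space $V_\theta$ as in Section 2.1, let $f_\theta$ be the least squares fit in $V_\theta$ to $(X_i,\hat Y_i)_{i\in I_3}$, truncated to $[0,\hat B]$. On each cell we take the solution whose coefficient vector has the smallest Euclidean norm.

### 2.3 Adaptation via splitting of the sample

A *model* $\theta$ consists of a space $V_\theta$ and a penalty $\kappa(\theta)$. We use two families of models. In both, $k$ ranges over $\{0,\dots,J\}$.

**First family.** Choose
$$\iota\in\{0,1\},\quad K\in\{1,\dots,J\},\quad \alpha\in J^{-1}\mathbb Z\cap[-J,J],\quad \beta\in\mathbb Z\cap[-J,J].$$
Let $\nu(Q)$ count the points $X_i$, $i\in I_2$, that lie in $Q$. If $\iota=0$, count with multiplicity and put $T=\emptyset$. If $\iota=1$, count distinct values and let $T$ be the set of values that occur at least twice.

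An ordinary cube is *admissible* if $2^{-J}\le\ell_Q\le2^J$ and $\nu(Q)\ge2K$. For such a cube put
$$\lambda_Q=2^\beta\ell_Q^\alpha,\qquad u_Q=\min\{1,\lambda_Q\nu(Q)\}^K\,\min\{1,1/\lambda_Q\}.$$
Every set $\Lambda$ of admissible cubes gives a model with
$$V_\theta=V(k,\Lambda,T),\qquad \kappa(\theta)=\sum_{Q\in\Lambda}\ln\frac1{u_Q}+\sum_{Q\text{ admissible}}u_Q .$$

**Second family.** This family is needed only for $2p=d$. Choose $M\in\{1,\dots,n_1\}$. Let $j_0\ge1$ be the least integer with $2^{j_0d}\ge M$, and put
$$H=\lfloor n_1/M\rfloor,\qquad t_i=2^{-j_0d-id/2}\quad(i\ge1).$$
Form $H$ disjoint blocks of $M$ indices from $I_1$. Let $\Lambda_M$ consist of

- all cubes of level $j_0$ in $[0,1]^d$, and
- for $i=1,\dots,H$, all cubes $Q$ of level $j_0+i$ that contain a design point of block $i$ and satisfy $\nu(Q)\ge n_1t_i/2$.

Here $\nu$ counts with multiplicity. The model is $V_\theta=V(k,\Lambda_M,\emptyset)$ with $\kappa(\theta)=0$.

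**The estimate.** We set $m_n=f_{\hat\theta}$, where $\hat\theta$ minimizes
$$\sum_{i\in I_4}|f_\theta(X_i)-\hat Y_i|^2+8\hat B^2\kappa(\theta)\tag{2.2}$$
over both families. Apart from the data, $m_n$ uses only $L$. Since $\sum_\Lambda\prod_{Q\in\Lambda}u_Q=\prod_Q(1+u_Q)\le\exp\sum_Qu_Q$, counting the remaining parameters gives
$$\sum_\theta e^{-\kappa(\theta)}\le 40J^5n.\tag{2.3}$$

## 3 Main results

Fix $G$ and $\mu$. Let $\mathcal E_n(\mu)$ be the supremum of $\mathbf E\|m_n-m\|_\mu^2$ over all distributions of $(X,Y)$ with design $\mu$, $0\le Y\le L$ and $m\in\mathcal F(p,q,R)$. Let $\mathcal R_n(\mu)$ be the corresponding minimax risk. The estimates competing in $\mathcal R_n(\mu)$ may know $\mu,G,p,q$ and $R$.

The letter $c$ denotes positive constants that depend only on $d,p,q$ and may change from line to line. Put
$$\gamma=\frac d{2p+d},\qquad \sigma=2p-\frac{2d}q,\qquad \frac1r=1+\frac\sigma d\quad(\text{for }\sigma>-d).$$
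Then $2/q+1/r=1/\gamma$. For $q=2$ we have $r=d/(2p)$.

If $\sigma>0$, let $S_0=[-1,1]^d$ and $S_i=[-2^i,2^i]^d\setminus[-2^{i-1},2^{i-1}]^d$ for $i\ge1$. Define
$$D(\mu)=\Big(\sum_{i\ge0}\big(2^{i\sigma}\mu(S_i)\big)^r\Big)^{1/r},\qquad A_n(\mu)=0 .$$

If $-d<\sigma<0$, let $\mu_c$ be the non-atomic part of $\mu$. Define
$$D(\mu)=\Big\|\frac{d\mu_c}{dx}\Big\|_r,\qquad A_n(\mu)=\sum_x\min\{\mu(\{x\}),1/n\},$$
with $D(\mu)=\infty$ if $\mu_c$ has no density.

**Theorem 3.1 (Adaptive rate of convergence).** *Let $\sigma>-d$, $\sigma\ne0$ and $0<D<\infty$. There is $n_0=n_0(d,p,q,R,D,B)$ such that, for all $n\ge n_0$ and all designs with $D(\mu)\le D$,*
$$\mathcal E_n(\mu)\le c\,(R^2D)^{\frac d{2p+d}}\Big(\frac{B^2}n\Big)^{\frac{2p}{2p+d}}+cB^2A_n(\mu).$$

**Remark 3.1.** Let $q=2$, $2p>d$ and $\Omega=[0,1]^d$. Then $D(\mu)=1$ for every design, and for large $n$
$$\mathbf E\|m_n-m\|_\mu^2\le c\,J_p^2(m)^{\frac d{2p+d}}(B^2/n)^{\frac{2p}{2p+d}}$$
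whenever $0<J_p^2(m)<\infty$. By Markov's inequality this implies (1.1) for $m_n$, under weaker assumptions.

**Theorem 3.2 (Characterization of the designs).** *Let $-d<\sigma<0$. Every design satisfies $\mathcal R_n(\mu)\ge cL^2A_n(\mu)$ for all $n$, and*
$$\liminf_{n\to\infty}n^{1-\gamma}\mathcal R_n(\mu)\ge c\,(R^2D(\mu))^\gamma L^{2-2\gamma}.\tag{3.1}$$
*Consequently, the following statements are equivalent:*

1. *$\mathcal R_n(\mu)=O(n^{-2p/(2p+d)})$.*
2. *$\mathcal E_n(\mu)=O(n^{-2p/(2p+d)})$.*
3. *$\mu_c$ has a density in $\mathcal L_r$, and the $i$-th largest atom of $\mu$ has mass $O(i^{-(2p+d)/d})$.*

*Inequality (3.1) also holds for $\sigma>0$ if $\mu$ has a density that is constant on each set $S_i\cap\Omega$.*

**Remark 3.2.** Let $-d<\sigma<0$. For each individual design with a density in $\mathcal L_r$, the estimate is asymptotically minimax up to a factor depending only on $d,p,q$ and $B/L$.

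**Remark 3.3.** For $\sigma>0$, any finite moment of $X$ of order greater than $\sigma$ gives $D(\mu)<\infty$. A moment of order $\sigma$ does not suffice for Stone's rate: apply (3.1) with $\mu(S_i)$ proportional to $2^{-i\sigma}(i+1)^{-1/r}$.

**Theorem 3.3 (The critical case).** *Let $q=2$, $2p=d$ and $\Omega=[0,1]^d$. For $n\ge n_0(d,R,D,B)$, every design with a density $\rho$ such that $\int\rho\ln(e+\rho)\le D$ satisfies*
$$\mathcal E_n(\mu)\le cRB\sqrt{D/n}.$$
*If $D\ge2d$, the supremum of $\mathcal R_n(\mu)$ over these designs is at least $cRL\sqrt{D/n}$ for large $n$. If $\psi\ge1$ is nondecreasing and $\psi(t)=o(\ln t)$ as $t\to\infty$, then*
$$\sqrt n\,\sup\Big\{\mathcal R_n(\mu):\int\rho\,\psi(\rho)\le\psi(1)+2\Big\}\to\infty .$$

**Theorem 3.4 (Less integrable densities).** *Let $\Omega=[0,1]^d$, $pq<d$, $1<s<\infty$ and $D\ge2$. Over the designs with a density satisfying $\|\rho\|_s\le D$, the suprema of $\mathcal E_n(\mu)$ and of $\mathcal R_n(\mu)$ are both of exact order*
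$$n^{-\min\left\{\frac{2p}{2p+d},\ \frac{pq(s-1)}{ds-pq}\right\}}.$$

**Remark 3.4.** We do not determine the sharp condition for $pq=d$ with $q\ne2$. We also do not claim that the dependence on $B$ is optimal.

## 4 Least squares estimates on data-dependent models

The effect of censoring can be bounded without reference to the particular models of Section 2.3.

**Theorem 4.1 (Oracle inequality).** *Let a finite family of finite-dimensional spaces $V_\theta$ and penalties $\kappa(\theta)\ge0$ be determined by $(X_i)_{i\in I_1\cup I_2}$. Suppose that $\sum_\theta e^{-\kappa(\theta)}\le\Sigma$ for a constant $\Sigma\ge1$, and define $m_n$ by (2.2). Then, with an absolute constant $c$,*
$$\mathbf E\|m_n-m\|_\mu^2\le c\,\mathbf E\min_\theta\left\{\inf_{f\in V_\theta}\|f-m\|_\mu^2+\frac{B^2}n\big(\dim V_\theta+\kappa(\theta)+\ln\Sigma+1\big)\right\}.$$

## 5 Proof of Theorem 4.1

We start with a discrete form of the usual martingale analysis of the Kaplan–Meier estimate. Let $\mathcal X$ be the $\sigma$-field generated by all $(X_i,Y_i)$.

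**Lemma 5.1.** *For $0\le t<L$, the ratio $W(t)=G(t)/G_n(t)$ satisfies*
$$\mathbf E[W(t)^2\mid\mathcal X]\le1,\qquad F(t)\,\mathbf E(W(t)-1)^2\le\frac4{n_1G(t)}.$$

**Proof.** Let $\zeta$ be binomial with parameters $a$ and $\pi>0$. We have $\frac{a+2}{\zeta+2}\le\frac{a+1}{\zeta+1}$ and $\frac{(a+1)(a+2)}{(l+1)(l+2)}\binom al=\binom{a+2}{l+2}$. Hence
$$\mathbf E\Big(\frac{\pi(a+2)}{\zeta+2}\Big)^2\le1.\tag{5.1}$$

Condition on $\mathcal X$ and consider only indices in $I_1$. Let $y_1<\dots<y_h=t$ consist of $t$ and the distinct values $Y_i<t$. Put $y_0=-1$ and $\pi_j=G(y_j)/G(y_{j-1})$.

Let $\xi_j$ be the number of indices with $Z_i>y_{j-1}$. All of them have $Y_i\ge y_j$. Let $\zeta_j$ be the number of them with $C_i>y_j$. The others are censored in $(y_{j-1},y_j]$, so the product defining $G_n$ telescopes on this interval. With $W_j=W(y_j)$ we get
$$W_0=1,\qquad W_j=W_{j-1}\frac{\pi_j(\xi_j+2)}{\zeta_j+2}.$$
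Given the indicators of $[C_i>y_l]$ for all $l<j$, the variable $\zeta_j$ is binomial with parameters $\xi_j$ and $\pi_j$. Thus (5.1) gives $\mathbf EW_j^2\le1$, which is the first claim.

Put $a=\#\{i:Y_i>t\}$. The variable $\xi_j$ is binomial with at least $a$ trials and success probability $G(y_{j-1})$. Jensen's inequality, followed by the Cauchy–Schwarz inequality and (5.1), gives
$$\mathbf E(W_{j-1}-W_j)\le\frac{2(1-\pi_j)}{\pi_j}\,\mathbf E\frac{W_{j-1}}{\xi_j+2}\le\frac2{a+2}\Big(\frac1{G(y_j)}-\frac1{G(y_{j-1})}\Big).$$
Summing over $j$, we obtain
$$\mathbf E(W_h-1)^2\le2(1-\mathbf EW_h)\le\frac4{(a+2)G(t)}.$$
Now remove the conditioning. Since $a$ is binomial with parameters $n_1$ and $F(t)$, we have $F(t)\,\mathbf E(a+1)^{-1}\le1/n_1$. □

**Proof of Theorem 4.1.** Given the data in $I_1\cup I_2$, the remaining pairs $(X_i,\hat Y_i)$ are i.i.d. with $0\le\hat Y_i\le\hat B$. Their regression function is
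$$\bar m(x)=\int_0^L\mathbf P[Y>t\mid X=x]\,W(t)\,dt .$$
Lemma 5.1 and the inequalities of Cauchy–Schwarz and Minkowski give
$$\mathbf E\|\bar m-m\|_\mu^2\le L\int_0^LF(t)\,\mathbf E(W(t)-1)^2dt\le\frac{4LB}{n_1},\qquad \mathbf E[\hat B^2\mid\mathcal X]\le B^2.\tag{5.2}$$
The next two steps are conditional on the data in $I_1\cup I_2$. Write $e_\theta=\|f_\theta-\bar m\|_\mu^2$.

*One model.* We use the leave-one-out argument of Forster and Warmuth (2002) and Mourtada, Vaškevičius and Zhivotovskiy (2021).

Take $n_1+1$ pairs. Let $\tilde f$ be their least squares fit in $V_\theta$, and let $\tilde f_j$ be the fit without pair $j$. Let $h_j\in[0,1]$ be the diagonal entries of the projection matrix, so that $\sum_jh_j\le\dim V_\theta$. If $\hat Y_j$ is replaced by $\tilde f_j(X_j)$, then $\tilde f_j$ is a least squares fit to all pairs. By linearity,
$$\hat Y_j-\tilde f(X_j)=(1-h_j)\big(\hat Y_j-\tilde f_j(X_j)\big).$$
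Let $\varepsilon_j\le\hat B$ be the absolute residual at $X_j$ of the truncation of $\tilde f_j$. Truncation does not increase this residual, so
$$\varepsilon_j^2\le(1-h_j)^2\varepsilon_j^2+2h_j\hat B^2\le|\hat Y_j-\tilde f(X_j)|^2+2h_j\hat B^2 .$$
Average over $j$ and use exchangeability and the minimizing property of $\tilde f$. This gives
$$\mathbf Ee_\theta\le\inf_{f\in V_\theta}\|f-\bar m\|_\mu^2+2\hat B^2\dim V_\theta/n_1.\tag{5.3}$$

*Selection.* This is the standard weighted model selection argument (cf. Barron, Birgé and Massart 1999). Condition also on the data in $I_3$. For $i\in I_4$ put
$$\Delta_i(\theta)=|f_\theta(X_i)-\hat Y_i|^2-|\bar m(X_i)-\hat Y_i|^2 .$$
Then $|\Delta_i(\theta)|\le\hat B^2$, $\mathbf E\Delta_i(\theta)=e_\theta$ and $\mathbf E\Delta_i(\theta)^2\le4\hat B^2e_\theta$. Let $\eta=1/(8\hat B^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbf Ee^{-\eta\Delta_i(\theta)}\le e^{-\eta e_\theta/2}$. Therefore
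$$\mathbf E\sum_\theta\exp\Big(\tfrac12\eta n_1e_\theta-\eta\sum_i\Delta_i(\theta)-\kappa(\theta)\Big)\le\Sigma .$$
Keep only the term $\hat\theta$ and apply Jensen's inequality. Since $\hat\theta$ minimizes $\eta\sum_i\Delta_i(\theta)+\kappa(\theta)$, every $\theta$ satisfies
$$\mathbf Ee_{\hat\theta}\le2e_\theta+16\hat B^2\big(\kappa(\theta)+\ln\Sigma\big)/n_1.\tag{5.4}$$

Apply (5.3) and (5.4) to the model attaining the minimum in the theorem. This model is $\mathcal X$-measurable, so (5.2) allows us to replace $\hat B^2$ by $B^2$ after taking expectations. The triangle inequality and (5.2) then replace $\bar m$ by $m$. □

## 6 Proof of the main results

### 6.1 Preliminaries

Take $k=p$. For a dyadic cube $Q\subset\Omega$, let $P_Q$ be the orthogonal projection in $\mathcal L_2(Q,dx)$ onto the polynomials of degree at most $k$. By scaling,
$$\sup_Q|P_Qf|\le c|Q|^{-1}\int_Q|f| .$$
Hence $|P_Qm|\le cL$ on $Q$. Moreover, $P_Qm(x)\to m(x)$ when $Q$ shrinks to a Lebesgue point or a continuity point $x$ of $m$.

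Let $\operatorname{osc}(Q)=\inf_P|Q|^{-1}\int_Q|m-P|$, where $P$ ranges over the same polynomials. If $Q^+\subset\Omega$, then
$$a_Q:=\sup_Q|P_Qm-P_{Q^+}m|\le c\operatorname{osc}(Q^+)\le cL.\tag{6.1}$$
Let $g$ be a suitable multiple of the dyadic maximal function of $|\nabla^pm|$. The inequalities of Poincaré and Doob give
$$a_Q\le\ell_Q^p\,g(x)\quad(x\in Q),\qquad\|g\|_q\le cR.\tag{6.2}$$

For a finite set $\Lambda$ of ordinary cubes and $x\in\Omega$, let $Q(x)$ be the smallest member of $\Lambda\cup\mathcal S$ that contains $x$. Put $f_\Lambda(x)=P_{Q(x)}m(x)$, and put $f_\Lambda=0$ outside $\Omega$. At the points of convergence, telescoping yields
$$|m(x)-f_\Lambda(x)|\le\sum_{Q:\ x\in Q\subsetneq Q(x)}a_Q.\tag{6.3}$$
All cubes in this sum are ordinary and do not belong to $\Lambda$. Points for which $Q(x)$ does not exist occur only if $\Omega=\mathbb R^d$. They are treated in Step 2 below.

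Finally, if $\zeta$ is binomial with parameters $n_1$ and $w$, Chebyshev's inequality gives
$$w\,\mathbf P[\zeta<n_1w/2]\le4/n_1.\tag{6.4}$$

### 6.2 Proof of Theorem 3.1

Put $\mu_0=\mu$ if $\sigma>0$ and $\mu_0=\mu_c$ if $\sigma<0$. In both cases (6.3) holds $\mu_0$-a.e. Let
$$N=(nR^2D/B^2)^\gamma .$$
We must show that the risk is at most $cB^2(N/n+A_n(\mu))$. We enlarge $n_0$ whenever needed; in particular we assume $N\ge J$. Cubes are ordinary and contained in $\Omega$ unless stated otherwise.

*Step 1: counting cubes.* There are constant multiples $R_1$ of $R$ and $D_1$ of $D$ such that, for all $t>0$,
$$\#\{Q:a_Q\ell_Q^{-\sigma/2}>t\}\le(R_1/t)^q,\qquad\#\{Q:\mu_0(Q)\ell_Q^\sigma>t\}\le(D_1/t)^r.\tag{6.5}$$
For $q=\infty$ the first statement means $a_Q\ell_Q^{-\sigma/2}\le R_1$.

The first statement follows from (6.2) and Lemma B.1. For $\sigma<0$, let $\rho^*$ be the dyadic maximal function of the density of $\mu_0$. Then $\mu_0(Q)\ell_Q^\sigma\le|Q|^{1/r}\rho^*(x)$ on $Q$. Since $r>1$, Lemma B.1 and Doob's inequality give the second statement.

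For $\sigma>0$, tile each $S_i$ by at most $4^d$ cubes $U$ of side $2^{i-1}$. Every ordinary cube lies in such a tile. Put $y=\mu(U)\ell_U^\sigma/t$. At most $\min\{2^{hd},y2^{-h\sigma}\}$ subcubes of $U$ of side $2^{-h}\ell_U$ are counted in (6.5). The sum over $h$ is at most $cy^r$. Summing over $U$ completes the proof of (6.5).

Now put
$$b_Q=\frac{a_Q\ell_Q^{-\sigma/2}N^{1/q}}{R_1},\qquad w_Q=\frac{\mu_0(Q)\ell_Q^\sigma N^{1/r}}{D_1},\qquad\Lambda=\{Q:b_Q^2w_Q>1\}.$$
Lemma B.2 gives
$$\#\Lambda\le2N,\qquad\sum_{Q\in\Lambda}|\ln w_Q|\le cN,\qquad\Big\|\sum_{Q\notin\Lambda}a_QI_Q\Big\|_{\mu_0}^2\le cR^2DN^{1-1/\gamma}=\frac{cB^2N}n.\tag{6.6}$$

*Step 2: distant points.* Let $\Omega=\mathbb R^d$. Points without a cube $Q(x)$ lie outside $[-2^J,2^J]^d$. If $\sigma>0$, put $f_\Lambda=0$ at these points. Their mass is at most $\sum_{i>J}D2^{-i\sigma}\le1/n$.

Let $\sigma<0$, and let $U_i$ be the corner cube of side $2^i$ in an orthant $O$. By (6.2), $a_{U_i}\le cR2^{i\sigma/2}$. Hence $P_{U_i}m$ converges on $O$ to a polynomial $P_O$. It satisfies $|P_O|\le cL$ on $O$, and
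$$|P_{U_i}m-P_O|\le cR2^{J\sigma/2}\le B/\sqrt n\quad\text{on }U_i,\ i\ge J.$$
Put $f_\Lambda=P_O$ at the points of $O$ without a cube $Q(x)$. At $\mu_0$-almost all of them, $|m-f_\Lambda|\le\sum_{Q\notin\Lambda}a_QI_Q+B/\sqrt n$.

In all cases, (6.3) and (6.6) yield
$$\|m-f_\Lambda\|_{\mu_0}^2\le cB^2N/n.\tag{6.7}$$

*Step 3: a model from the first family.* Take $\iota=0$ if $\sigma>0$ and $\iota=1$ if $\sigma<0$. Take $K=\lfloor r\rfloor+1$, choose $\alpha$ with $|\alpha-\sigma|\le1/J$, and choose $\beta$ with
$$1\le2^\beta n_1D_1N^{-1/r}<2 .$$
These values are available for $n\ge n_0$, and $|\alpha|\ge|\sigma|/2$. Whenever $2^{-J}\le\ell_Q\le2^J$, we have
$$w_Q/2\le\lambda_Qn_1\mu_0(Q)\le4w_Q.\tag{6.8}$$

Write $\nu=\nu_0+\nu_1$. If $\sigma<0$, let $\nu_1$ count the distinct atoms of $\mu$ observed in $I_2$. If $\sigma>0$, let $\nu_1=0$. Then $\nu_0(Q)$ is binomial with parameters $n_1$ and $\mu_0(Q)$. Also
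$$\#T\le\nu_1(\mathbb R^d)\ \text{ a.s.},\qquad\mathbf E\nu_1(\mathbb R^d)\le nA_n(\mu).\tag{6.9}$$
Define
$$\Lambda'=\{Q\in\Lambda:\ n_1\mu_0(Q)\ge4K,\ \ \nu_0(Q)\ge n_1\mu_0(Q)/2\}.$$

We check that the cubes of $\Lambda'$ are admissible. Clearly $\nu(Q)\ge2K$. By (6.5), $b_Q\le N^{1/q}$ and $w_Q\le N^{1/r}$, so $N^{-2/q}<w_Q\le N^{1/r}$ on $\Lambda$. On $\Lambda'$ we also have $1/n\le\mu_0(Q)\le1$. Hence
$$D_1N^{-1/\gamma}\le\ell_Q^\sigma\le nD_1,$$
which implies $2^{-J}\le\ell_Q\le2^J$ for $n\ge n_0$. Let $\theta$ be the model with these parameters and the set $\Lambda'$.

*Step 4: the penalty.* On $\Lambda'$, (6.8) gives $\lambda_Q\nu(Q)\ge w_Q/4$ and $\lambda_Q\le w_Q$. By (6.6),
$$\sum_{Q\in\Lambda'}\ln\frac1{u_Q}\le c\sum_{Q\in\Lambda}(1+|\ln w_Q|)\le cN .$$
To bound $\sum_Qu_Q$, divide the admissible cubes into two groups.

If $\nu_1(Q)\ge\nu_0(Q)$, then $u_Q\le2\nu_1(Q)\min\{\lambda_Q,1/\lambda_Q\}$. Cubes of one level are disjoint, and $\lambda_Q$ varies geometrically with the level. So these cubes contribute at most $c\nu_1(\mathbb R^d)$.

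Otherwise $\nu_0(Q)\ge K$ and $\nu(Q)\le2\nu_0(Q)$. Since $\nu_0(Q)-i\ge\nu_0(Q)/K$ for $0\le i<K$,
$$u_Q\le\min\Big\{1,\ (2K\lambda_Q)^K\prod_{i=0}^{K-1}(\nu_0(Q)-i)\Big\}.$$
The product has expectation at most $(n_1\mu_0(Q))^K$. By (6.8), (6.5) and $K>r$, the expected contribution of this group is at most
$$\sum_Q\min\{1,(8Kw_Q)^K\}\le N(8K)^r\int_0^1t^{-r/K}dt\le cN .$$
Together with (2.1) and (6.9), this proves
$$\mathbf E[\dim V_\theta+\kappa(\theta)]\le c\big(N+nA_n(\mu)\big).\tag{6.10}$$

*Step 5: the approximation error.* Let $f=m$ on $T$ and $f=f_{\Lambda'}$ elsewhere, with the conventions of Step 2. Then $f\in V_\theta$ and $|f|\le cL$. Outside $T$ and the cubes of $\Lambda\setminus\Lambda'$, we have $f=f_\Lambda$.

By (6.4), the expected $\mu_0$-mass of these cubes is at most $4K\,\#\Lambda/n_1$. If $\sigma<0$, (6.4) also bounds the expected mass of the atoms outside $T$ by
$$\sum_x\min\{\mu(\{x\}),4/n_1\}\le cA_n(\mu).$$
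With (6.7), we obtain $\mathbf E\|f-m\|_\mu^2\le cB^2(N/n+A_n(\mu))$. Theorem 4.1, (2.3) and (6.10) finish the proof. □

**Remark 6.1.** For $\sigma<0$, smoothness entered this proof only through (6.2). The bound therefore holds for every real $p>0$ and every $m:\Omega\to[0,L]$ that satisfies (6.2) with some fixed degree $k$. The constants then depend also on $k$.

### 6.3 Proof of Theorem 3.2

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals 1 on $[-\frac12,\frac12]^d$ and has support in $(-1,1)^d$. For a cube $Q$ with centre $x_Q$, put $\varphi_Q(x)=\varphi((x-x_Q)/\ell_Q)$. Let $tQ$ be the closed concentric cube of side $t\ell_Q$. Then $\varphi_Q$ is supported in the interior of $2Q$, and
$$\|\nabla^p\varphi_Q\|_q\le c\,\ell_Q^{d/q-p}.$$

Let $-d<\sigma<0$. Place bumps $(L/4)\varphi_Q$ at finitely many atoms and let the cubes shrink. Their Sobolev seminorms tend to zero. Lemma A.1 thus gives $\mathcal R_n(\mu)\ge cL^2A_n(\mu)$.

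For (3.1) we may assume $\mu_c\ne0$. Take disjoint compact sets $E_1,\dots,E_h$ with masses $z_i=\mu_c(E_i)>0$, and numbers $v_i>|E_i|$. Put
$$V=\sum_iz_i^rv_i^{1-r}.$$
The supremum of $V$ over all such choices is at least $2^{-r}D(\mu)^r$. Indeed, if $\mu_c$ has a singular part, take a compact Lebesgue null set of positive mass and let $v_1\to0$. If $\mu_c$ has a density $\rho$, take compact subsets of the sets $\{2^l<\rho\le2^{l+1}\}$. It therefore suffices to prove (3.1) with $V^{1/r}$ in place of $D(\mu)$.

*Claim.* For every sufficiently large real $M_i$ there is a finite family $\mathcal W_i$ of cubes that meet $E_i$, have disjoint doubles, and satisfy
$$\mu_i(Q)\le\frac{z_i}{M_i},\qquad\sum_{Q\in\mathcal W_i}\mu_i(Q)\ge cz_i,\qquad\sum_{Q\in\mathcal W_i}|Q|^{1-pq/d}\le cM_i\Big(\frac{v_i}{M_i}\Big)^{1-pq/d}.\tag{6.11}$$
Here $\mu_i$ is the restriction of $\mu_c$ to $E_i$. The sides of these cubes tend to zero as $M_i\to\infty$.

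To prove the claim, call the maximal dyadic cubes with $\mu_i(7Q)\le z_i/M_i$ *stopping cubes*. Since $\mu_i$ has no atoms and $M_i>1$, they partition $\mathbb R^d$. Their parents satisfy $\mu_i(7Q^+)>z_i/M_i$. By bounded overlap, each level contains at most $cM_i$ stopping cubes.

Suppose that the doubles of two stopping cubes $Q,Q'$ meet and that $\ell_{Q'}\le\ell_Q/4$. Then $7(Q')^+\subset7Q$, which contradicts maximality. So each double meets at most $c$ other doubles.

Keep only the stopping cubes of positive $\mu_i$-mass. Their largest side tends to zero as $M_i\to\infty$, because each level has only finitely many cubes of positive mass. At every sufficiently fine level, the cubes meeting $E_i$ have total volume at most $v_i$. Hence, for large $M_i$, at most $M_i/2$ of the kept cubes have volume at least $4v_i/M_i$. Discard these; they carry mass at most $z_i/2$.

The remaining cubes split into at most $c$ classes, each with disjoint doubles. A finite part of one class has mass at least $cz_i$. Summing a geometric series over the levels gives the last inequality in (6.11). This proves the claim.

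Now put
$$N=c_0\big(nR^2V^{1/r}/L^2\big)^\gamma,\qquad M_i=Nz_i^rv_i^{1-r}/V,\qquad s_i^2=L^2M_i/(nz_i).$$
Consider the bumps $s_i\varphi_Q$ for $Q\in\mathcal W_i$ and $i\le h$. For large $n$ they have disjoint supports and heights at most $L/4$. Since $1-pq/d=\frac q2(1-\frac1r)$, (6.11) gives
$$\sum_{i,Q}\|\nabla^p(s_i\varphi_Q)\|_q^q\le c\sum_iM_i\Big(\frac{L^2}n\Big(\frac NV\Big)^{1/r}\Big)^{q/2}=c\,c_0^{q/(2\gamma)}R^q .$$
This is at most $R^q$ for a small $c_0=c_0(d,p,q)$. Also $s_i^2\mu_i(Q)\le L^2/n$. Lemma A.1 therefore gives
$$\mathcal R_n(\mu)\ge c\sum_is_i^2z_i=cL^2N/n,$$
which proves (3.1).

For $\sigma>0$, take cubes $E_i$ of volume $v_i\asymp2^{id}$ inside finitely many of the sets $S_i\cap\Omega$ of positive mass. Split $E_i$ into between $M_i$ and $2^dM_i$ congruent cubes, and let $\mathcal W_i$ consist of their concentric halves. Then (6.11) holds, and $V\asymp\sum_i(2^{i\sigma}\mu(S_i))^r$. The same calculation applies, with a maximum in place of the sum if $q=\infty$.

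It remains to prove the equivalence. Let $w_1\ge w_2\ge\dots$ be the masses of the atoms. If $w_i=O(i^{-1/\gamma})$, splitting the sum at $i=n^\gamma$ gives $A_n(\mu)=O(n^{\gamma-1})$. Conversely, $A_n(\mu)\ge i/n$ for $n=\lceil1/w_i\rceil$, so $A_n(\mu)=O(n^{\gamma-1})$ implies $w_i=O(i^{-1/\gamma})$.

The lower bounds now show that statement 1 implies statement 3. Theorem 3.1 shows that 3 implies 2, and 2 trivially implies 1. □

### 6.4 Proof of Theorem 3.3

*Step 1: two analytic bounds.* We first show that
$$\sum_Qa_Q^2\le cR^2.\tag{6.12}$$
After subtracting a polynomial of degree less than $p$, we can extend $m$ to a function $\tilde m$ on $\mathbb R^d$ with Sobolev norm at most $cR$. Split $\tilde m$ at frequency $2^j$ and apply Poincaré's inequality of order $p+1$ to the low frequency part. With $\Phi$ the Fourier transform of $\tilde m$, this gives
$$\sum_{Q\text{ of level }j}|Q|\operatorname{osc}(Q)^2\le c\int\min\{1,2^{-j}|\xi|\}^{2p+2}|\Phi(\xi)|^2d\xi .$$
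Multiply by $2^{jd}=2^{2jp}$ and sum over $j$. The right side becomes at most $c\int|\xi|^{2p}|\Phi|^2\le cR^2$. Now (6.1) gives (6.12).

Next, the dyadic maximal function of $\rho$ satisfies $|\{\rho^*>t\}|\le1/t$, so $\int_\Omega(\rho^*)^{1/2}dx\le2$. Comparing $\rho$ with $(e+\rho^*)^{1/4}$ shows that
$$\rho\ln(e+\rho^*)\le4\rho\ln(e+\rho)+4(e+\rho^*)^{1/2}.$$
Since $D\ge1$, it follows that
$$\int\ln(e+\rho^*)\,d\mu\le cD.\tag{6.13}$$

*Step 2: the size of the model.* Use the second family with $k=p$ and $M=\lceil(R/B)\sqrt{n/D}\rceil$. For $n\ge n_0$ we have $J\le M\le n_1$.

Let $Q_i(x)$ be the cube of level $j_0+i$ that contains $x$, for $i\ge1$. Call it *dense* if its mass is at least $t_i$. We have
$$\mu(Q_i(x))/t_i\le2^{-id/2}\rho^*(x).\tag{6.14}$$
Define $\Lambda^\circ$ like $\Lambda_M$, but replace the condition on $\nu(Q)$ by the condition that $Q$ is dense.

By independence of $I_1$ and $I_2$ and Markov's inequality, a cube of level $j_0+i$ belongs to $\Lambda_M$ with probability at most $M\mu(Q)\min\{1,2\mu(Q)/t_i\}$. The same bound holds for $\Lambda^\circ$. By (6.13) and (6.14), the expected size of either family is at most
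$$2^dM+M\int\sum_{i\ge1}\min\{1,2^{1-id/2}\rho^*\}\,d\mu\le cMD.\tag{6.15}$$

*Step 3: the approximation error.* Let $\Gamma$ be the union of the dense cubes with $i>H$. By (6.13) and (6.14),
$$\mu(\Gamma)\le cD/H\le cDM/n .$$
Apply (6.3) to $\Lambda^\circ$. The cubes that are not dense contribute a function whose $\mathcal L_2(\mu)$ norm is at most
$$\sum_{i\ge1}\Big(t_i\sum_Qa_Q^2\Big)^{1/2}\le cR/\sqrt M .$$

Fix $x\notin\Gamma$. Let $U_1\subset U_2\subset\dots$ be the finitely many dense cubes containing $x$, and let $z_1,z_2,\dots$ be their masses. Let $\chi_l$ indicate that $U_l$ occurs in (6.3). This happens only if none of $U_1,\dots,U_l$ contains a point of its block. Different levels use independent blocks, so
$$\mathbf E\sum_l\chi_lz_l\le\sum_lz_le^{-M(z_1+\dots+z_l)}\le\int_0^\infty e^{-Mz}dz=\frac1M .$$
The Cauchy–Schwarz inequality gives
$$\mathbf E\Big(\sum_l\chi_la_{U_l}\Big)^2\le\frac1M\sum_{Q\text{ dense}}\frac{a_Q^2I_Q(x)}{\mu(Q)}.$$
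By (6.12), the $\mu$-integral of the right side is at most $cR^2/M$.

Finally, $f=f_{\Lambda^\circ\cap\Lambda_M}$ belongs to $V(p,\Lambda_M,\emptyset)$ and is bounded by $cL$. It equals $f_{\Lambda^\circ}$ outside the cubes of $\Lambda^\circ\setminus\Lambda_M$. By independence and (6.4), these cubes have expected total mass at most $4\,\mathbf E\#\Lambda^\circ/n_1$. Altogether,
$$\mathbf E\|f-m\|_\mu^2\le cR^2/M+cL^2MD/n .$$
Theorem 4.1 and (6.15) now give $\mathcal E_n(\mu)\le c(R^2/M+B^2MD/n)\le cRB\sqrt{D/n}$.

*Step 4: the lower bounds.* Fix $h\in\mathbb N$ and $\epsilon\in(0,1]$. Split $\Omega$ into $N$ congruent cubes $Q$, and let $E$ be the union of the cubes $2^{-h}Q$. Put
$$\rho=1-\epsilon+\epsilon2^{hd}I_E,\qquad\phi_Q=\frac ah\sum_{l=1}^h\varphi_{2^{-l}Q},\qquad a^2=\frac{L^2N}{n\epsilon}.$$
The derivatives of the $h$ summands are nonzero on disjoint sets, and $2p=d$. Hence $\|\nabla^p\phi_Q\|_2^2\le ca^2/h$. Moreover $\|\phi_Q\|_\mu^2\ge L^2/n$.

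Let $N$ be the largest $d$-th power not exceeding $c_0(R/L)\sqrt{n\epsilon h}$, with a small constant $c_0$. For large $n$, Lemma A.1 applies and gives
$$\mathcal R_n(\mu)\ge cRL\sqrt{\epsilon h/n}.$$

For the first lower bound, take $\epsilon=1$ and $h=\lfloor D/(2d)\rfloor$. Then $\int\rho\ln(e+\rho)\le2hd\le D$.

For the second, take $\epsilon=1/\psi(2^{hd})$. For large $h$,
$$\int\rho\,\psi(\rho)\le\psi(1)+(\epsilon+2^{-hd})\psi(2^{hd})\le\psi(1)+2,$$
while $\epsilon h\to\infty$ as $h\to\infty$. □

### 6.5 Proof of Theorem 3.4

Put $\tau=(1-1/s)d/|\sigma|$. Then
$$\frac{pq(s-1)}{ds-pq}=\frac{2\tau p}{2\tau p+d}.$$
If $\tau\ge1$, then $\sigma>-d$ and $r\le s$. The assertion follows from Theorem 3.1, and from Theorem 3.2 applied to the uniform design.

Let $\tau<1$. By (6.1) and (6.2),
$$a_Q\le\ell_Q^{\tau p}(cL)^{1-\tau}g(x)^\tau\qquad(x\in Q).$$
This is (6.2) for the parameters $(\tau p,q/\tau)$, with radius $cL^{1-\tau}R^\tau$. The exponent $r$ belonging to these parameters equals $s$. Remark 6.1 gives the upper bound.

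For the lower bound, let $y=c_1n^{pq/(ds-pq)}$ and $\epsilon=y^{1-s}$. Let $E\subset\Omega$ be a cube of volume $y^{-s}$, and put $\rho=1-\epsilon+yI_E$. Then $\|\rho\|_s\le2$ and $n\epsilon\to\infty$.

Split $E$ into $N$ congruent cubes $Q$ with $n\epsilon\le N\le2^dn\epsilon$, and use the bumps $(L/4)\varphi_{\frac12Q}$. The $q$-th powers of their Sobolev seminorms sum to at most
$$cL^qy^{-s}(ny)^{pq/d}=cL^qc_1^{pq/d-s}.$$
This is at most $R^q$ if $c_1$ is large enough. Lemma A.1 gives $\mathcal R_n(\mu)\ge cL^2\epsilon$, which has the required order. □

## A A lower bound for a fixed design distribution

**Lemma A.1.** *Let $\phi_1,\dots,\phi_N$ be smooth functions with values in $[0,L/4]$ and disjoint supports, such that $\|\nabla^p\sum_i\phi_i\|_q\le R$. Then*
$$\mathcal R_n(\mu)\ge c\sum_i\min\{\|\phi_i\|_\mu^2,L^2/n\}.$$

**Proof.** We use Assouad's method (see Tsybakov 2009). Since $G$ is fixed, censored data can be simulated from uncensored data. It suffices to treat the latter.

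Scale each $\phi_i$ down so that its squared norm is $1/32$ of the corresponding minimum. For $\omega\in\{0,1\}^N$, let $Y\in\{0,L\}$ have regression function $L/2+\sum_i\omega_i\phi_i$. This function belongs to $\mathcal F(p,q,R)$.

Changing $\omega_i$ changes the law of the sample by a Kullback–Leibler divergence of at most $16n\|\phi_i\|_\mu^2/(3L^2)\le1/6$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence the loss of any estimate on the support of $\phi_i$, averaged over $\omega$, has expectation at least $\|\phi_i\|_\mu^2/16$. Summing over $i$ proves the lemma. □

## B Two deterministic lemmata

**Lemma B.1.** *Let $0<s<\infty$ and $g\ge0$. Suppose that $y_Q\le|Q|^{1/s}g(x)$ for all $Q$ in a family of dyadic cubes and all $x\in Q$. Then $\#\{Q:y_Q>t\}\le2t^{-s}\int g^s\,dx$ for all $t>0$.*

**Proof.** The number in question equals $\int\sum_{Q\ni x,\ y_Q>t}|Q|^{-1}dx$. For fixed $x$, the summands are distinct powers of 2 smaller than $(g(x)/t)^s$. □

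The next proof splits a product along the level sets of both factors, as in Cwikel (1977).

**Lemma B.2.** *Let $\sigma\ne0$, $0<r<\infty$, $1<q\le\infty$ and $1/\gamma=2/q+1/r>1$. Let $\mu_0$ be a finite measure and $\omega>0$. On a family of dyadic cubes, let $b_Q\ge0$ and $w_Q=\mu_0(Q)\ell_Q^\sigma/\omega$ satisfy*
$$\#\{Q:b_Q>t\}\le Nt^{-q},\qquad\#\{Q:w_Q>t\}\le Nt^{-r}\qquad(t>0).$$
*Here $t^{-\infty}$ means $\infty$ for $t<1$ and $0$ for $t\ge1$. Then $\Lambda=\{Q:b_Q^2w_Q>1\}$ satisfies*
$$\#\Lambda\le2N,\qquad\sum_{Q\in\Lambda}|\ln w_Q|\le cN,\qquad\Big\|\sum_{Q\notin\Lambda}b_Q\ell_Q^{\sigma/2}I_Q\Big\|_{\mu_0}^2\le c\,\omega N,$$
*where $c$ depends only on $\sigma,q,r$.*

**Proof.** Each $Q\in\Lambda$ has $b_Q>1$ or $w_Q>1$. This gives the first claim.

On $\Lambda$ we have $|\ln w_Q|\le\ln_+w_Q+2\ln_+b_Q$. Integrating the two counting bounds against $dt/t$ over $(1,\infty)$ gives the second claim.

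For the third claim, discard the cubes with $w_Q=0$, which are $\mu_0$-null. For $i\in\mathbb Z$ put
$$\mathcal A_i(t)=\{Q:2^i<w_Q\le2^{i+1},\ b_Q>t\}.$$
Cubes containing a given point have distinct levels, and $\sigma\ne0$. A finite sum of the numbers $\ell_Q^{\sigma/2}$ over such cubes is therefore at most $c$ times its largest term. Hence
$$\Big\|\sum_{Q\in\mathcal A_i(t)}\ell_Q^{\sigma/2}I_Q\Big\|_{\mu_0}^2\le c\sum_{Q\in\mathcal A_i(t)}\ell_Q^\sigma\mu_0(Q)\le c\,\omega2^iN\min\{t^{-q},2^{-ir}\}.$$
If $Q\notin\Lambda$ and $w_Q>2^i$, then $b_Q=\int_0^{2^{-i/2}}I_{[b_Q>t]}\,dt$. Minkowski's inequality and the substitution $t=2^{-i/2}s$ give
$$\Big\|\sum_{Q\notin\Lambda}b_Q\ell_Q^{\sigma/2}I_Q\Big\|_{\mu_0}\le c\sqrt{\omega N}\int_0^1\sum_{i\in\mathbb Z}\min\big\{(2^{-i/2}s)^{-q/2},\,2^{-ir/2}\big\}\,ds .$$
For $q<\infty$, the two geometric sequences cross at the value $s^{-\gamma}$, so the sum is at most $cs^{-\gamma}$. For $q=\infty$, only indices with $2^{-i/2}<1/s$ contribute, and $r=\gamma$, so the same bound holds. The integral is finite because $\gamma<1$. □
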